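# SHARP ERROR ORDERS AND FRAGMENTED CONTACT SETS: EXAMPLES FOR THE VARIATIONAL INEQUALITY APPROACH TO CONSTRAINED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational inequality approximation of Neittaanmäki and Tiba, with the reaction penalized in $H^{-1}$, is studied for quadratic distributed control of the heat equation under the constraint $y\ge0$ in a bounded convex domain of $\mathbf R^n$. We treat a class of problems whose optimal state reaches or leaves the obstacle at one instant in the whole domain, and find the exact order of the control error for all global minimizers. In an elementary example it is $\varepsilon^{7/5}$, $\varepsilon^{4/3}|\log\varepsilon|^{-1/6}$ and $\varepsilon^{4/3}$ for $n=1$, $n=2$ and $n\ge3$. In this class, for $n=2,3$, the approximate states touch the obstacle on a diverging number of small islands at times when the exact state is positive. For radial data, $n\ge2$ and small $\varepsilon$, no minimizer is radial. For $n\ge2$ the class contains an open set of data on which the ordinary penalty method is exact.

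Subject classification: 49J40, 49M20, 35K85, 35B06

Key words: state constraints, variational inequality approach, capacity, symmetry breaking

## 1. Introduction

P. Neittaanmäki and D. Tiba [10], [12] proposed to remove a state constraint by turning the state equation into a variational inequality and charging its reaction in the cost. They proved that the resulting problem $(P_\varepsilon)$ has solutions, that these converge on a subsequence, and that the controls obtained violate the constraint by $O(\varepsilon)$. The order of convergence of the controls and their uniqueness for small $\varepsilon$ are not discussed in [10].

Error estimates are available for convex regularizations. See K. Krumbiegel and A. Rösch [9] for virtual controls, and [7] for the penalty method. For control of the elliptic obstacle problem, conditions for uniqueness are given in [1], [4]. C. Christof and G. Wachsmuth [4, Remark 4.6] observed that the cost may favour large contact sets. Tracking problems with several global minimizers were constructed by D. Pighin [11] for semilinear equations. By C. Christof and D. Hafemeyer [3] they also exist for the parabolic obstacle problem, for some unspecified targets. We know of no published lower bound for the error of $(P_\varepsilon)$, and of no description of its minimizers.

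We obtain both for a class of problems that includes explicit examples, with the data fixed and $\varepsilon$ arbitrarily small. The idea is that $(P_\varepsilon)$ rewards the *capacity* of the contact set. Many small islands have a capacity of order one and are cheap to create. Their critical size is that of D. Cioranescu and F. Murat [5], and a related instability is known for charged drops [6]. As in R.V. Kohn and S. Müller [8], we match a construction with a bound valid for all competitors.

We work with the model problem of [10, §§4, 5]. Let $\Omega\subset\mathbf R^n$ be a bounded convex domain, $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$, and $V=H_0^1(\Omega)$ with $|\phi|_V=|\nabla\phi|_H$. Put $A=-\Delta$, $D(A)=H^2(\Omega)\cap V$ and $L=\partial_t+A$. We write $(\cdot,\cdot)$ for the inner product of $H$, and use the index $Q$ for $L^2(Q)$. Given $f,z_d\in L^2(Q)$ and $0\le y_0\in D(A)$, consider

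$$(P)\qquad \text{Minimize }\ \{J(y,u)=\tfrac12|y-z_d|_Q^2+\tfrac12|u|_Q^2\}$$

subject to

$$Ly=u+f,\qquad y(0)=y_0,\qquad y\ge0. \tag{1.1}$$

States belong to $W=H^1(0,T;H)\cap L^2(0,T;D(A))$. There is a unique optimal pair $[y^*,u^*]$. Writing $\xi=-\varepsilon w$ for the reaction of [10], the approximate problem is

$$(P_\varepsilon)\qquad \text{Minimize }\ \Big\{J_\varepsilon(y,u)=J(y,u)+\frac1{2\varepsilon^2}\int_0^T|\xi|_{V^*}^2\,dt\Big\}$$

subject to

$$Ly=u+f+\xi,\qquad y(0)=y_0,\qquad y\ge0,\quad \xi\ge0,\quad \xi y=0. \tag{1.2}$$

For each $u\in L^2(Q)$, (1.2) has a unique solution with $y\in W$ and $\xi\in L^2(Q)$; see [2, Ch. 4]. By [10, Theorem 2.1], $(P_\varepsilon)$ has optimal pairs. Throughout, $[y_\varepsilon,u_\varepsilon]$ is any one of them.

Let $e>0$ be the first eigenfunction of $A$, with $Ae=\sigma e$ and $|e|_H=1$. Since $\Omega$ is convex, $e$ is Lipschitz, with a constant $\Gamma$. Positive constants $c,C$ may depend on the data, but not on $\varepsilon$ or on the optimal pair. The notation $a\asymp b$ means $cb\le a\le Cb$.

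The order of the error is determined in Section 2 and the contact set is described in Section 3. Section 4 gives three examples, which are used in Section 5 to compare $(P_\varepsilon)$ with other methods.

## 2. The main result

For a solution of (1.2) put $z=y^*-y$ and $v=u-u^*$. Then $Lz=-v-\xi$ and $z(0)=0$. Expanding the squares (compare [4, Lemma 3.1]) gives

$$J_\varepsilon(y,u)-\min(P)=\tfrac12|z|_Q^2+\tfrac12|v|_Q^2+\Lambda(y)+\int_0^T\Big[\frac{|\xi|_{V^*}^2}{2\varepsilon^2}-(u^*,\xi)\Big]dt, \tag{2.1}$$

where $\Lambda(y)=-(y^*-z_d,z)_Q-(u^*,Lz)_Q$. The pair $[y,u+\xi]$ satisfies (1.1), so the optimality of $[y^*,u^*]$ gives $\Lambda(y)\ge0$.

We first record a standard consequence. Let $y^\varepsilon$ solve $Ly^\varepsilon=u_\varepsilon+f$, $y^\varepsilon(0)=y_0$.

**Proposition 2.1.** *If $u^*\in L^2(0,T;V)$, then $|u_\varepsilon-u^*|_Q\le C\varepsilon$ and $\max_t|y^\varepsilon(t)^-|_H\le C\varepsilon^2$.*

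**Proof.** At an optimal pair the left side of (2.1) is nonpositive. Hence
$$\tfrac12|v|_Q^2+\tfrac12\varepsilon^{-2}|\xi|^2_{L^2(0,T;V^*)}\le C|\xi|_{L^2(0,T;V^*)}.$$
This gives $|\xi|_{L^2(0,T;V^*)}\le C\varepsilon^2$ and $|v|_Q\le C\varepsilon$. The second assertion follows from $y_\varepsilon\ge0$ and $L(y_\varepsilon-y^\varepsilon)=\xi$. □

In the rest of this section and in Section 3 we assume that one of two situations occurs. In each, $I$ is a time interval and $s$ is the distance in time from the junction with the obstacle.

**(E) Entry.** The integer $m$ is at least $2$, $I=(0,t_0)$ with $0<t_0<T$, and $s=t_0-t$. On $[t_0,T]$ we have $y^*=0$, $u^*\in L^2(t_0,T;D(A))$ and $Au^*\ge0$.

**(T) Take-off.** Here $m=1$, $n\ge2$, $I=(0,T)$, $s=t$, $y_0=0$ and $Ly^*\ge0$.

In both cases we require, with positive constants $c_0,M,M_1,\gamma$,

$$c_0s^me\le y^*\le Ms^me,\qquad |Ly^*|\le Ms^{m-1}e,\qquad |u^*|\le M_1e\qquad\text{in } I\times\Omega, \tag{2.2}$$

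$$u^*\ge\gamma e\qquad\text{for small } s>0. \tag{2.3}$$

In case (T) we also require $\gamma\ge C_\Omega M$. The constant $C_\Omega$ depends only on $\Omega$ and is fixed in Step 1 below. Define

$$\tau_\varepsilon=\begin{cases}\varepsilon^{4/(4m-3)},&n=1,\\ (\varepsilon^2/|\log\varepsilon|)^{1/(2m-1)},&n=2,\\ \varepsilon^{2/(2m-1)},&n\ge3,\end{cases}$$

and $I'=(0,T)\setminus I$, which is empty in case (T).

**Theorem 2.2.** *Under these hypotheses, for all small $\varepsilon$,*

$$\min(P)-\min(P_\varepsilon)-\frac{\varepsilon^2}2\int_{I'}|u^*|_V^2\,dt\ \asymp\ \varepsilon^2\tau_\varepsilon, \tag{2.4}$$

$$|u_\varepsilon-u^*|_Q\ \asymp\ \varepsilon\,\tau_\varepsilon^{1/2}. \tag{2.5}$$

**Proof.** For small $\tau>0$ let $N(\tau)$ be $1$, $\log(1/\tau)$ or $\tau^{1-n/2}$ according as $n=1$, $n=2$ or $n\ge3$. Put
$$\omega(\tau)=\tau^{2m-2+n/2}N(\tau).$$
There are $c_*,p>0$ such that

$$\lim_{\varepsilon\to0}\varepsilon^{-2}\omega(\kappa\tau_\varepsilon)=c_*\kappa^p\qquad\text{for every }\kappa>0. \tag{2.6}$$

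For a solution of (1.2) define the gain
$$G=\min(P)-J_\varepsilon(y,u)-\frac{\varepsilon^2}2\int_{I'}|u^*|_V^2\,dt.$$
Its maximum is the left side of (2.4). Completing the square on $I'$ in (2.1), we find

$$G=\int_I(u^*,\xi)\,dt-F, \tag{2.7}$$

$$F=\tfrac12|z|_Q^2+\tfrac12|v|_Q^2+\Lambda(y)+\frac1{2\varepsilon^2}\int_I|\xi|_{V^*}^2\,dt+\frac1{2\varepsilon^2}\int_{I'}|\xi-\varepsilon^2Au^*|_{V^*}^2\,dt.$$

Every term of $F$ is nonnegative.

*Step 1. A competitor with many islands.* Let $\tau$ be small and $\ell=\sqrt\tau$. Fix a closed cube $\Sigma\subset\Omega$ and divide it into $\lceil N(\tau)^{1/n}\rceil^n$ equal cubes $\Sigma_i$ with centres $x_i$. Since $\ell^nN(\tau)\to0$, we have $B(x_i,2\ell)\subset\Sigma_i$. The set $S=\bigcup B(x_i,\ell)$ satisfies

$$|S|\asymp\ell^nN(\tau),\qquad |1_S|_{V^*}^2\le C|S|^2. \tag{2.8}$$

For $n=1$ the second bound follows from $V\subset L^\infty(\Omega)$. For $n\ge2$ the Green function of $\Omega$ is at most $C\Phi(|x-x'|)$. Here $\Phi(d)=d^{2-n}$ if $n\ge3$, and $\Phi(d)=\log(2\operatorname{diam}\Omega/d)$ if $n=2$.

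Let $x\in B(x_i,\ell)$. This ball contributes at most $C\ell^nN(\tau)\le C|S|$ to $A^{-1}1_S(x)$. If $j\ne i$, $x'\in B(x_j,\ell)$ and $x''\in\Sigma_j$, then $\Phi(|x-x'|)\le C\Phi(|x-x''|)$. So the other balls contribute at most $C|S|\int_\Sigma\Phi(|x-x''|)\,dx''\le C|S|$. Integration over $S$ proves (2.8).

Choose a smooth $\zeta$, $0\le\zeta\le1$, which equals $1$ on $\{\tau\le s\le2\tau\}\times S$, is supported in $\{\tau/2<s<3\tau\}\times\bigcup B(x_i,2\ell)$, and satisfies $|L\zeta|+|\nabla\zeta|^2\le C_n/\tau$. For a number $b>0$ put

$$y=(1-\zeta)y^*,\qquad \xi=b\,1_{\{\tau<s<2\tau\}}1_S\ \text{ on } I,\qquad \xi=\varepsilon^2Au^*\ \text{ on } I'.$$

With $u=Ly-f-\xi$ this solves (1.2). Both $(1\pm\zeta)y^*$ are admissible states for $(P)$, so $\Lambda(y)=0$.

We use the interior gradient estimate for the heat operator,
$$|\nabla y^*|\le C_n(\ell^{-1}\sup|y^*|+\ell\sup|Ly^*|),$$
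where the suprema are over a backward parabolic cylinder of radius $\ell/2$. Together with (2.2) it shows that $z=\zeta y^*$ satisfies
$$\tfrac12|z|_Q^2+|Lz|_Q^2\le C_1M^2\tau^{2m-1}|S|,\qquad C_1=C_1(n,m).$$
Let $\gamma'=\gamma\min_\Sigma e$. Since $\frac12v^2\le(Lz)^2+\xi^2$, (2.7) and (2.8) give

$$G\ge\tau|S|\big(\gamma'b-C_1M^2\tau^{2m-2}-b^2-Cb^2|S|\varepsilon^{-2}\big)-\varepsilon^4\int_{I'}|Au^*|_H^2\,dt.$$

Take $b=4C_1M^2\tau^{2m-2}/\gamma'$. Then $b\le\gamma'/4$. In case (E) this holds for small $\tau$, and in case (T) it holds with the choice $C_\Omega=4C_1^{1/2}/\min_\Sigma e$.

Moreover $b|S|\asymp\omega(\tau)$. By (2.6), taking $\tau=\kappa\tau_\varepsilon$ with a small fixed $\kappa$ makes $Cb|S|\varepsilon^{-2}\le\gamma'/4$. The bracket is then at least $\gamma'b/4$. The last term vanishes in case (T) and is $o(\varepsilon^2\tau_\varepsilon)$ in case (E). Therefore

$$\max G\ge c\,\varepsilon^2\tau_\varepsilon. \tag{2.9}$$

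*Step 2. Energy estimates.* For an arbitrary solution of (1.2) put

$$E=|v|_Q^2,\qquad R=|Lz|_Q^2,\qquad X=\int_I(e,\xi)\,dt,\qquad \rho(t)=s^{-2}|z^+(t)|_H^2+|Az(t)|_H^2.$$

We have $\int_0^t|Lz|_H^2=\int_0^t(|z'|_H^2+|Az|_H^2)+|z(t)|_V^2$. Also $z^+=0$ at $s=0$, because $y^*$ vanishes there. The inequalities of Schwarz and Hardy give, on $I$,

$$|z(t)|_V^2\le R,\qquad |z^+(t)|_H^2\le sR,\qquad \int_I\rho\,dt\le5R. \tag{2.10}$$

We claim that

$$R\le E+C(EX)^{1/2}. \tag{2.11}$$

By Stampacchia's lemma, $Ly=0$ a.e. on $\{y=0\}$. Hence $R=-(v,Lz)_Q-(\xi,Ly^*)_Q$, and so $R\le E-2(\xi,Ly^*)_Q$. This settles case (T).

In case (E), $Ly^*=0$ on $I'$. On $I$ we have $|Ly^*|\le C(ey^*)^{1/2}$, since $m\ge2$. Thus $|(\xi,Ly^*)_Q|^2\le CX(\xi,y^*)_Q$. Finally,
$$(\xi,y^*)_Q=(\xi,z)_Q=-(v+Lz,z)_Q\le|v|_Q|z|_Q-\sigma|z|_Q^2\le E/(4\sigma),$$
which proves (2.11).

*Step 3. Capacity of the contact set.* For measurable $K\subset\Omega$ let
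$$\operatorname{cap}K=\inf\{|\phi|_V^2:\ \phi\in V,\ \phi\ge e\text{ a.e. on }K\}.$$
Taking maxima of test functions shows that cap is subadditive. The test functions $e$ and $\min(e,\delta)$ give

$$\operatorname{cap}K\le\sigma,\qquad \operatorname{cap}\{e\le\delta\}\le(Ae,\min(e,\delta))\le C\delta. \tag{2.12}$$

If $e(x)\ge\delta$, then $B(x,\delta/\Gamma)\subset\Omega$ and $e\le2e(x)$ on this ball. For $n=2$ a logarithmic cut-off therefore yields

$$\operatorname{cap}B(x,d)\le\frac{8\pi e(x)^2}{\log(\delta/(\Gamma d))},\qquad 0<d<\delta/\Gamma. \tag{2.13}$$

Put $K(t)=\{x\in\Omega:y(t,x)=0\}$. For $n\le3$ we use the continuous representatives of $y(t)$ and $y^*(t)$, which exist for a.e. $t$. Let
$$r(t)=(e,\xi(t))^2/|\xi(t)|_{V^*}^2,$$
with $r(t)=0$ if $\xi(t)=0$. The reaction is nonnegative and vanishes off $K(t)$, while $z\ge c_0s^me$ on $K(t)$. Hence

$$r(t)\le\operatorname{cap}K(t)\le CRs^{-2m}\qquad\text{for a.e. }t\in I. \tag{2.14}$$

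We also need a packing estimate for $n=2,3$. Let $\ell=\sqrt\tau$. Green's formula on a ball $B(x,\ell)\subset\Omega$ shows that $z(x)$ differs from the mean of $z$ by at most $C\ell^{2-n/2}|\Delta z|_{L^2(B(x,\ell))}$. Thus
$$z^+(x)^2\le C\ell^{-n}\int_{B(x,\ell)}\big((z^+)^2+\ell^4|\Delta z|^2\big)\,dx'.$$
Suppose that $s\ge\tau$, that $x_i\in K(t)$, and that the balls $B(x_i,\ell)\subset\Omega$ are disjoint. Summation gives

$$\sum_ie(x_i)^2\le C\tau^{-n/2}s^{2-2m}\rho(t)\le CN(\tau)\frac{\rho(t)}{\omega(\tau)}. \tag{2.15}$$

We now prove that, for small $\tau$,

$$\int_{I\cap\{s>\tau\}}r\,dt\le C\Big(\tau^\nu+\frac R{\omega(\tau)}\Big), \tag{2.16}$$

where $\nu=1$ for $n=1$ and $\nu=9/8$ for $n\ge2$.

For $n\ge3$ we have $\omega(\tau)=\tau^{2m-1}$, and it suffices to integrate (2.14).

For $n=1$, (2.10) gives $\sup(z^+)^2\le2|z^+|_H|z|_V\le2s^{1/2}R$. Hence $K(t)\subset\{e\le CR^{1/2}s^{1/4-m}\}$. By (2.12) and $m\ge2$, the integral is at most
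$$CR^{1/2}\tau^{5/4-m}=C\big(\tau R/\omega(\tau)\big)^{1/2},$$
which implies (2.16).

For $n=2$ take $\delta=\tau^{1/4}$ and a maximal $2\ell$-separated subset $\{x_i\}$ of $K(t)\cap\{e>\delta\}$. The balls $B(x_i,2\ell)$ cover this set. By (2.13) and (2.15), its capacity is at most $C\rho(t)/\omega(\tau)$, which integrates to at most $CR/\omega(\tau)$. The rest of $K(t)$ has capacity at most $C\min(\delta,Rs^{-2m})$. Splitting the integral at $s=\tau^{7/8}$, we get
$$\int_0^\infty\min(\delta,Rs^{-2m})\,ds\le\tau^{9/8}+R\tau^{-7(2m-1)/8}\le\tau^{9/8}+CR/\omega(\tau).$$
This completes the proof of (2.16).

*Step 4. Conclusion.* Consider an optimal pair. By (2.2), (2.7) and (2.9),
$$c\varepsilon^2\tau_\varepsilon+F\le M_1X.$$
In particular $E\le CX$, so (2.11) gives $R\le C(EX)^{1/2}\le CX$. Next,
$$X^2\le\int_Ir\,dt\int_I|\xi|_{V^*}^2\,dt\le C\varepsilon^2X\int_Ir\,dt.$$
Using $r\le\sigma$ and (2.16), we obtain for all small $\tau$

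$$c\varepsilon^2\tau_\varepsilon\le X\le C\varepsilon^2\int_Ir\,dt\le C\varepsilon^2\tau+C\frac{\varepsilon^2}{\omega(\tau)}R. \tag{2.17}$$

First take $\tau=\kappa\tau_\varepsilon$ with $\kappa$ large. By (2.6) and $R\le CX$, the last term is at most $X/2$. Thus $X\le C\varepsilon^2\tau_\varepsilon$, and the same bound holds for $G$, $F$, $E$ and $R$.

Next take $\kappa$ small. The term $C\varepsilon^2\tau$ is absorbed on the left, so $R\ge c\varepsilon^2\tau_\varepsilon$. Then $E\ge cR^2/X\ge c\varepsilon^2\tau_\varepsilon$. We have shown that

$$G\asymp F\asymp E\asymp R\asymp X\asymp\varepsilon^2\tau_\varepsilon,\qquad \int_Ir\,dt\ge c_1\tau_\varepsilon \tag{2.18}$$

for some $c_1>0$. This contains (2.4) and (2.5). □

## 3. The contact set

We now show that the islands of Step 1 appear in every optimal pair. The quantities $K(t)$, $r$, $\rho$, $R$ refer to $[y_\varepsilon,u_\varepsilon]$, the hypotheses are those of Theorem 2.2, and $\varepsilon$ is small. Recall that $y^*(t)>0$ throughout $\Omega$ for $t\in I$.

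**Lemma 3.1.** *There are $\kappa,c_2>0$, independent of $\varepsilon$, and a set $I_\varepsilon\subset I$ of measure at least $c\tau_\varepsilon$ on which*
$$\kappa^{-1}\tau_\varepsilon\le s\le\kappa\tau_\varepsilon,\qquad \rho(t)\le\kappa\varepsilon^2,\qquad \operatorname{cap}K(t)\ge c_2.$$

**Proof.** We estimate three contributions to $\int_Ir\,dt$.

- The times with $s>\kappa\tau_\varepsilon$ contribute at most $(C\kappa^{-p}+o(1))\tau_\varepsilon$ if $n\ge2$, by (2.6), (2.16) and (2.18). If $n=1$, the bound $CR^{1/2}\tau^{5/4-m}$ of Step 3 gives $C\kappa^{5/4-m}\tau_\varepsilon$.
- The times with $s<\tau_\varepsilon/\kappa$ contribute at most $\sigma\tau_\varepsilon/\kappa$.
- The times with $\rho>\kappa\varepsilon^2$ contribute at most $5\sigma R/(\kappa\varepsilon^2)\le C\tau_\varepsilon/\kappa$.

Fix $\kappa$ so large that the sum is at most $c_1\tau_\varepsilon/2$ for small $\varepsilon$, and put $c_2=c_1/(4\kappa)$. Among the remaining times, those with $r<c_2$ contribute at most $c_1\tau_\varepsilon/4$. The others form $I_\varepsilon$. Since $r\le\sigma$, its measure is at least $c_1\tau_\varepsilon/(4\sigma)$. □

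By an *island* we mean a subset of $K(t)$ of positive measure which is open and closed in $K(t)$. Put $N_\varepsilon=|\log\varepsilon|$ for $n=2$ and $N_\varepsilon=\varepsilon^{-1/(2m-1)}$ for $n=3$.

**Theorem 3.2.** *Assume the hypotheses of Theorem 2.2 with $n=2$ or $3$. There is $\delta>0$ such that, for small $\varepsilon$ and a.e. $t\in I_\varepsilon$, the set $K(t)\cap\{e\ge\delta\}$*

(i) *is covered by at most $CN_\varepsilon$ balls of radius $C\tau_\varepsilon^{1/2}$;*

(ii) *contains at least $cN_\varepsilon$ disjoint islands of diameter at most $C\tau_\varepsilon^{1/2}$.*

*In particular, $K(t)$ has at least $cN_\varepsilon$ connected components.*

**Proof.** By (2.12) we can fix $\delta$ with $\operatorname{cap}\{e\le2\delta\}\le c_2/2$. Then $K'=K(t)\cap\{e>2\delta\}$ has capacity at least $c_2/2$.

Let $\tau=\tau_\varepsilon/\kappa$ and $\ell=\sqrt\tau$, so that $N(\tau)\asymp N_\varepsilon$ and $\rho(t)\le C\omega(\tau)$. Choose a maximal $2\ell$-separated subset $\{x_i\}$ of $K(t)\cap\{e\ge\delta\}$. The open balls $B(x_i,2\ell)$ cover this set, and by (2.15) there are at most $CN_\varepsilon$ of them. This is (i).

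Call a connected component of their union a cluster. A cluster $U$ of $k$ balls has diameter at most $4k\ell$. We claim that

$$\operatorname{cap}U\le\frac{Ck}{N_\varepsilon\log(k+1)}. \tag{3.1}$$

For $n=2$ we have $4k\ell\le\tau^{1/4}$ by (i). Then (2.13) gives $\operatorname{cap}U\le C/N_\varepsilon$, which suffices.

For $n=3$ we have $N_\varepsilon\asymp1/\ell$. A walk around a spanning tree joins the $k$ centres by a path of length at most $8k\ell$. For $\ell\le d\le(k+1)\ell$ this path is covered by at most $10k\ell/d$ balls of radius $d$. So the $d$-neighbourhood of $U$ has volume at most $Ck\ell d^2$. Define
$$\phi(x)=\min\Big\{1,\ \frac{1}{\log(k+1)}\log^+\frac{(k+1)\ell}{\operatorname{dist}(x,U)}\Big\}.$$
Each dyadic range of the distance contributes at most $Ck\ell/\log^2(k+1)$ to $\int_{\mathbf R^3}|\nabla\phi|^2$, and there are at most $C\log(k+1)$ such ranges. The function $\phi e\in V$ equals $e$ on $U$, and Sobolev's inequality gives $|\phi e|_V^2\le C\int_{\mathbf R^3}|\nabla\phi|^2$. This proves (3.1).

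By (i) and (3.1), the clusters with more than $k_0$ balls have total capacity at most $C/\log(k_0+1)$. Fix $k_0$ so that this is at most $c_2/4$. The remaining clusters which meet $K'$ in positive measure then have total capacity at least $c_2/4$. Each has capacity at most $C/N_\varepsilon$, so there are at least $cN_\varepsilon$ of them.

Let $U$ be one of these. It meets $\{e>2\delta\}$ and has diameter at most $4k_0\ell$, so $\overline U\subset\{e>\delta\}$. A point of $K(t)\cap\partial U$ would lie in one of the open balls. That ball would meet $U$ and hence be contained in $U$, which is impossible. Therefore $K(t)\cap U$ is an island. □

The next result shows that the existence theorem of [10] cannot be supplemented by uniqueness for small $\varepsilon$, although $(P)$ is strictly convex.

**Theorem 3.3.** *Assume the hypotheses of Theorem 2.2. Let $n\ge2$, let $\Omega$ be a ball centred at $0$, and let $f,z_d,y_0$ be radial. For every small $\varepsilon$, no optimal pair of $(P_\varepsilon)$ is radial, and there is a continuum of optimal pairs.*

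**Proof.** By uniqueness, $y^*$ is radial. Suppose that $y_\varepsilon$ is radial too, and take $t\in I_\varepsilon$ outside a null set.

Points have zero capacity for $n\ge2$. So, for a small fixed $\delta$, the set $K(t)$ meets $\{|x|\ge\delta,\ e\ge\delta\}$ in positive measure. At a.e. point $x$ of this intersection, integration along the radius and (2.10) give
$$(c_0\delta s^m)^2\le z^+(t,x)^2\le C\delta^{1-n}|z^+(t)|_H|z(t)|_V\le Cs^{1/2}R.$$
Here $s\asymp\tau_\varepsilon$ and $R\asymp\tau_\varepsilon\omega(\tau_\varepsilon)$. Hence $1\le C\tau_\varepsilon^{(n-1)/2}N(\tau_\varepsilon)$, but the right side tends to zero.

Thus $y_\varepsilon$ is not radial. Its rotations form a connected set of optimal states with more than one element. □

## 4. Special cases

**A. A constant heat sink.** Take the cost of [10, §4], that is $z_d=0$, and
$$f=-e,\qquad y_0=\alpha e,\qquad 0<\alpha<\sigma k^{-2}(\cosh kT-1),\qquad k=\sqrt{1+\sigma^2}.$$
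Let $a(t)=\sigma k^{-2}(\cosh k(t_0-t)-1)$ for $t\le t_0$ and $a(t)=0$ afterwards, where $t_0\in(0,T)$ is determined by $a(0)=\alpha$.

The function $q=a'+\sigma a+1$ is Lipschitz, equals $1$ on $[t_0,T]$, and satisfies $-q'+\sigma q+a=\sigma1_{(t_0,T)}$. The pair $[ae,qe]$ satisfies (1.1). For this pair, integration by parts gives

$$\Lambda(y)=\sigma\int_{t_0}^T(y,e)\,dt+(y(T),e)\ge0 \tag{4.1}$$

for every admissible state $y$. So the pair is optimal, and (E), (2.2), (2.3) hold with $m=2$.

**Corollary 4.1.** *In example A, for small $\varepsilon$,*
$$|u_\varepsilon-u^*|_Q\asymp\begin{cases}\varepsilon^{7/5},&n=1,\\ \varepsilon^{4/3}|\log\varepsilon|^{-1/6},&n=2,\\ \varepsilon^{4/3},&n\ge3,\end{cases}\qquad\quad \max_t|y^\varepsilon(t)^-|_H\asymp\varepsilon^2.$$

**Proof.** By Theorem 2.2 and Proposition 2.1, only the lower bound for the violation remains. From (2.18) and (4.1),
$$(y_\varepsilon(T),e)\le F=o(\varepsilon^2),\qquad \int_{t_0}^T|\xi-\varepsilon^2\sigma e|_{V^*}^2\,dt\le2\varepsilon^2F=o(\varepsilon^4).$$
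Since $\xi\ge0$, it follows that
$$(y^\varepsilon(T),e)=(y_\varepsilon(T),e)-\int_0^T\exp(-\sigma(T-t))\,(\xi,e)\,dt\le-c\varepsilon^2.\qquad\square$$

**B. Contact of high order.** Write $L^*=-\partial_t+A$. For $m\ge2$ and $0<t_0<T$ put
$$y^*=((t_0-t)^+)^me,\qquad u^*=(T-t)e,$$
and define the data by $y_0=y^*(0)$, $f=Ly^*-u^*$, $z_d=y^*+L^*u^*$. Then $\Lambda\equiv0$, so this pair is optimal, and (E), (2.2), (2.3) hold.

Theorem 2.2 gives $|u_\varepsilon-u^*|_Q\ge c\varepsilon^{1+1/m}$. As $m$ is arbitrary, the exponent $1$ in Proposition 2.1 cannot be increased. By Corollary 4.1, neither can the exponent $2$.

**C. An open set of data with an inactive constraint.** Let $n\ge2$, $T=1$ and $y_0=0$. For a large constant $\mu=\mu(\Omega)$ put $\bar y=te$ and $\bar u=\mu(1-t)e$. Consider any $f,z_d$ such that

$$|f-(L\bar y-\bar u)|\le e/8,\qquad |z_d-(\bar y+L^*\bar u)|\le e/8\qquad\text{a.e. in }Q. \tag{4.2}$$

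This is a ball for the norm $\|g\|=\operatorname{ess\,sup}_Q|g|/e$. No separation of variables is assumed.

**Corollary 4.2.** *For all data satisfying (4.2), $[y^*,u^*]$ is also the unconstrained optimum and $y^*>0$ in $Q$. Nevertheless, for small $\varepsilon$,*
$$\min(P)-\min(P_\varepsilon)\asymp|u_\varepsilon-u^*|_Q^2\asymp\begin{cases}\varepsilon^4/|\log\varepsilon|,&n=2,\\ \varepsilon^4,&n\ge3.\end{cases}$$
*For a.e. $t\in I_\varepsilon$ there are at least $c|\log\varepsilon|$ islands if $n=2$, and at least $c/\varepsilon$ if $n=3$. In these two dimensions $|u_\varepsilon-u^*|_{L^\infty(Q)}\ge c$.*

**Proof.** The unconstrained optimum is characterized by
$$Ly=u+f,\quad y(0)=0,\qquad L^*u=z_d-y,\quad u(1)=0.$$
Let $g_1,g_2$ be the two differences in (4.2). For $h=u-\bar u$ the system reads
$$h=(L^*)^{-1}\big(g_2-L^{-1}(h+g_1)\big).$$
The maximum principle gives $|L^{-1}g|\le t\|g\|e$, $\|(L^*)^{-1}g\|\le\|g\|$ and $\|(L^*)^{-1}L^{-1}g\|\le\frac12\|g\|$. So the equation is solved by contraction, with $\|h\|\le3/8$.

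Since $Ly=(1+\sigma t)e+h+g_1$, we obtain
$$\tfrac12e\le Ly\le(\sigma+2)e,\qquad \tfrac12\exp(-\sigma)\,te\le y\le(\sigma+2)te.$$
Hence this pair is $[y^*,u^*]$. Moreover $|u^*|\le(\mu+1)e$, and $u^*\ge(\mu/2-1)e$ for $t\le1/2$. All hypotheses of case (T) hold once $\mu/2-1\ge C_\Omega(\sigma+2)$, so Theorems 2.2 and 3.2 apply.

Finally, a.e. on the islands we have $u_\varepsilon-u^*=-\xi-Ly^*\le-\delta/2$. □

## 5. Comparison with other methods

**Remark 1.** In examples B and C the unconstrained optimum is admissible. The standard penalty method, problem $(P^\lambda)$ of [10], therefore returns exactly $[y^*,u^*]$ for every $\lambda>0$. On the other hand, $\min(P_\varepsilon)$ is nonincreasing in $\varepsilon$. By (2.4), $\min(P_\varepsilon)<\min(P)$ for every $\varepsilon>0$.

**Remark 2.** The loss of order in example A is due to the complementarity conditions. Delete $\xi\ge0$ and $\xi y=0$ from (1.2), so that $\xi$ becomes a virtual control in the spirit of [9]. The problem is then strictly convex. Projection on $e$ preserves admissibility and does not increase the cost, so the solution is a multiple of $e$.

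Minimizing over the splittings of $\tilde u=u+\xi$ gives $u=\tilde u/(1+\sigma\varepsilon^2)$. What remains is $(P)$, restricted to multiples of $e$, with its control cost divided by $1+\sigma\varepsilon^2$. Adding the optimality inequalities of the two problems yields $|\tilde u-u^*|_Q\le\sigma\varepsilon^2|u^*|_Q$. The control error of this convex variant is thus $O(\varepsilon^2)$ in every dimension.

**Remark 3.** The norm of the reaction matters. Replace $|\xi|_{V^*}$ by $|\xi|_H$, as allowed by [10, Remark 3], and consider example C. On $\{y=0\}$ we have
$$v^2\ge e^2/4,\qquad \xi^2/(2\varepsilon^2)-u^*\xi\ge-\varepsilon^2M_1^2e^2/2,$$
and elsewhere $\xi=0$. For small $\varepsilon$ the right side of (2.1) is then at least $\frac14|v|_Q^2$, so this variant is exact.

Our theorems concern the global minimizers of $(P_\varepsilon)$ with the norm of $V^*$. They make no assertion about the smoothed problem $(P_{\varepsilon,\lambda})$ of [10], whose cost uses the norm of $H$.
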